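# Derivative-free global optimization with a loose curvature bound: cost polynomial in the smallest certificate on vertex-given polytopes, with an extension to convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Delaunay-based derivative-free optimization is confined to low dimensions by the size of its triangulations, and known guarantees of instance optimality in global optimization lose factors exponential in the dimension $n$. Both losses are removed here when the user's upper bound on the curvature of the objective is not tight. Suppose that the true curvature is at most $1-\gamma$ times this bound, and let $m$ be the least number of function values that prove $\varepsilon$-optimality under the bound. On a polytope given by its vertices, a randomized algorithm finds an $\varepsilon$-optimal point, with such a proof, at an expected cost of $m^{O(1/\gamma)}$ times a polynomial in $n$ and $\log(1/\varepsilon)$. The cost includes both evaluations and computation. For fixed $\gamma$, it is within a polynomial of the cost of every correct algorithm on every such objective. The order $1/\gamma$ of the exponent is optimal. For general convex constraints, a second algorithm finds an $\varepsilon$-optimal point with high probability at a cost of the same form. This requires a two-sided curvature bound, and requires $m$ to be defined with a Lipschitz constant that is loose by a margin proportional to $\sqrt n$. Neither condition can be dropped.

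**Keywords** Derivative-free · Delaunay triangulation · Convex constraints · Optimality certificate · Instance optimality

## 1 Introduction

In this paper, we study the total cost of solving, to a prescribed accuracy $\varepsilon$, the problem

$$\text{minimize } f(x) \text{ with } x\in L\subset\mathbb R^n, \tag{1}$$

where $L$ is compact and convex, and the nonconvex function $f(x)$ is available only through its values at feasible points. The user supplies a constant $K$ for which $f(x)-K\|x\|^2$ is concave. The dimension $n$ is not regarded as a constant.

Beyhaghi, Cavaglieri and Bewley [5] treated (1) on polytopes, starting from the vertices and combining an interpolant with an uncertainty function built on a Delaunay triangulation. Beyhaghi and Bewley [4] extended the method to convex constraints by searching the convex hull of a growing set of feasible datapoints. They identify the triangulation, whose size can grow like $N^{n/2}$ for $N$ datapoints, as the reason that the method is limited to about $n<10$. Their analysis establishes convergence, but does not compare the number of evaluations with the number that the problem requires.

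Three lines of earlier work bear on these issues. The first compares an algorithm with the best possible one on each individual objective. This was done for univariate Lipschitz functions by Hansen, Jaumard and Lu [12], and in higher dimensions by Bachoc, Cesari and Gerchinovitz [2], using the partition method of Munos [13]. Zhao [20] recently sharpened these bounds and determined the effect of overestimating the Lipschitz constant. In these multivariate results, the upper and lower bounds differ by factors exponential in $n$.

The second line avoids such factors by examining all averages of a few vertices, as in the work of Bomze and de Klerk [7] and Barman [3]. On a polytope with $v$ vertices and diameter $D$, this approach costs $v^{O(KD^2/\varepsilon)}$, however easy the objective is.

The third line avoids building the full triangulation. Chang [9] computes only its edges, and Wycoff et al. [19] sample candidate points from Voronoi boundaries. These methods address the overhead of an iteration, rather than the number of evaluations.

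Some instances of (1) require exponentially many evaluations. The question considered here is whether an algorithm must suffer from the dimension any more than the instance does. Let $m$ be the least number of function values that prove $\varepsilon$-optimality, and suppose that $K$ could be replaced by $(1-\gamma)K$. Neither $m$ nor $\gamma$ is known to the algorithm. The following is proved.

- If $L$ is a polytope given by its vertices, then (1) can be solved and certified at an expected cost of $m^{O(1/\gamma)}$ times a polynomial in $n$ and $\log(KD^2/\varepsilon)$ (Theorem 1). For fixed $\gamma$, no correct algorithm is more than polynomially better on any such objective, even if it is randomized and its computation is free (Corollary 1).
- The exponent must grow like $1/\gamma$ (Theorem 3).
- For general convex $L$, including domains bounded by linear matrix inequalities, a bound of the same form holds for finding an $\varepsilon$-optimal point with high probability (Theorem 2). Here the curvature must be bounded on both sides, and $m$ refers to a Lipschitz constant exceeding the true one by about $\sqrt nKD$. Neither condition can be dropped (Theorem 4).

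Two known tools underlie the first result: Maurey's averaging argument [15], and Clarkson's reweighting method for polytope covering [11]. The closest use of averaging is by Tinarrage [17], who derives contraction rates for Delaunay refinement from an approximate Carathéodory theorem. Repeated averaging by itself makes the number of points grow doubly exponentially. The new observation is that a smallest certificate, although unknown, forces each refined set to contain a small subset that is almost as good.

The remaining sections are arranged as follows. Section 2 gives the definitions and the initial data. Section 3 states the algorithms, and Sect. 4 analyzes them. Section 5 contains an example and the lower bounds. Section 6 concludes.

## 2 Initialization

Throughout, $D$ is a known upper bound on the diameter of $L$, $0<\varepsilon\le KD^2$, and $x^*$ is a global minimizer. Define

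$$f^*=f(x^*),\qquad \phi(x)=f(x)-f^*+\varepsilon,\qquad J=\lceil\log_2(4KD^2/\varepsilon)\rceil\ge2 .$$

The letter $C$ denotes absolute constants, which may change from line to line. The closed ball with center $V$ and radius $r$ is $B(V,r)$.

**Definition 1** The class $\mathcal F(K,G)$ consists of the continuous functions $h$ on $L$ that are Lipschitz with constant $G$ and for which $h(x)-K\|x\|^2$ is concave. No Lipschitz condition is imposed if $G=\infty$. A finite set $Q\subset L$ is a *certificate* for a class containing $f$ if every $h$ in the class that agrees with $f$ on $Q$ satisfies

$$\min_L h\ge\min_Q f-\varepsilon .$$

The least size of a certificate for $\mathcal F(K,G)$ is denoted $m(K,G)$.

The class $\mathcal F(K,G)$ corresponds to Assumptions 2 and 5 of [4]. By Jensen's inequality, if $h\in\mathcal F(K,\infty)$ and $V$ is a random point of $L$ with mean $x$, then

$$\mathbb E\,h(V)\le h(x)+K\,\mathbb E\|V-x\|^2. \tag{2}$$

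**Definition 2** A *representation* of $x$ in a finite set $S$ is a random point $V\in S$ with mean $x$. The *uncertainty function* of $S$ is

$$e_S(x)=\min\{\mathbb E\|V-x\|^2:\ V\text{ is a representation of }x\text{ in }S\}, \tag{3}$$

with $e_S(x)=\infty$ outside the convex hull of $S$. The set of all averages of $k$ points of $S$, with repetition allowed, is denoted $S^{(k)}$.

This is the uncertainty function of [4, 5]; the formulation (3) is known [14, 16]. Indeed, suppose that $x$ lies in a Delaunay simplex with circumcenter $z$ and circumradius $r$. Every representation satisfies

$$\mathbb E\|V-x\|^2=\mathbb E\|V-z\|^2-\|x-z\|^2\ge r^2-\|x-z\|^2,$$

with equality for the barycentric weights.

Since (3) is a linear program, it has an optimal representation supported on at most $n+1$ points whenever it is feasible. By duality, for every $x$,

$$e_S(x)=\sup\{\ell(x):\ \ell\text{ affine},\ \ell(V)\le\|V-x\|^2\ \ \forall V\in S\}. \tag{4}$$

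If $S\subset L$, then $e_S\le D^2/2$ on the convex hull of $S$, because a variance is half the mean squared distance between two independent copies.

**Lemma 1** *(a) If $X$ is a finitely supported random point with mean $x$, then*

$$e_S(x)\le \mathbb E\,e_S(X)+\mathbb E\|X-x\|^2 .$$

*(b) Every $x$ in the convex hull of $S$ has a representation $\bar V$ in $S^{(k)}$ such that*

$$\mathbb E\|\bar V-x\|^2=\frac{e_S(x)}k,\qquad \mathbb E\,e_S(\bar V)\ge\Big(1-\frac1k\Big)e_S(x).$$

*In particular, $e_{S^{(k)}}\le e_S/k$.*

*Proof* For (a), we may assume that the right side is finite. Given $X$, draw $V$ from an optimal representation of $X$. Then $V$ represents $x$, and $\mathbb E\|V-x\|^2=\mathbb E\|V-X\|^2+\mathbb E\|X-x\|^2$.

For (b), let $\bar V$ be the average of $k$ independent copies of an optimal representation of $x$. Independence gives the equality, and (a) with $X=\bar V$ gives the inequality. □

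Two descriptions of the feasible domain are considered.

In the first, $L$ is a polytope with a given vertex set $S^0$, such as the convex hull of a set of feasible datapoints. The objective is evaluated on $S^0$, and the initial level is

$$y^0=\min_{S^0}f-KD^2. \tag{5}$$

In the second, $L$ is any compact convex set with nonempty interior, over which convex programs can be solved. The initialization then finds $A_0,\dots,A_n\in L$ such that the barycentric coordinates $\lambda_i(x)$ with respect to this simplex satisfy

$$|\lambda_i(x)|\le2\qquad\forall x\in L. \tag{6}$$

This is a relaxed form of the initial simplex of [4]. It can be found with $O(n^2\log(2n))$ linear minimizations over $L$, by applying the barycentric spanner algorithm of [1] to $L\times\{1\}$.

The *cost* of an algorithm is its total number of function evaluations, arithmetic operations, and subproblems. Random draws and elementary functions count as arithmetic operations. In the first description, the subproblems are the linear programs (3) and (4). In the second, they minimize a linear function or a squared distance over $L$, possibly intersected with a ball and a half-space.

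## 3 Description of the optimization algorithms

### 3.1 Polytopes given by their vertices

The following subroutine adapts the method of [11] to the uncertainty function. It does not evaluate $f$.

**Algorithm 1** The input is a set $W$ of $N$ points, with tolerances $t(c)\ge0$ for $c\in W$. A subset $R\subset W$ is *adequate* if $e_R(c)\le t(c)$ for all $c\in W$. Set $a=1$, and give every point weight 1.

1. Form $R$ from $\lceil4a((n+1)\ln(N+1)+1)\rceil$ independent draws from $W$, with probabilities proportional to the weights. If $R$ is adequate, return it.
2. Otherwise, take $c$ with $e_R(c)>t(c)$. Using (4), find an affine $\ell$ such that $\ell(c)>t(c)$ and $\ell(V)\le\|V-c\|^2$ on $R$. Define $H=\{V\in W:\ell(V)>\|V-c\|^2\}$.
3. If $H$ carries at most a fraction $1/(4a)$ of the total weight, double the weights in $H$.
4. If more than $3a\ln N$ such doublings have occurred with the present $a$, replace $a$ by $2a$ and reset all weights to 1. Repeat from step 1.

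The optimization algorithm alternates refinement with this thinning.

**Algorithm 2** Set $T=S^0$ and $y=y^0$.

1. Form $W=T^{(3)}$, evaluate $f$ on $W$, and set $U=\min_Wf$.
2. If $U-y\le\varepsilon$, return $W$ and its best point.
3. Replace $T$ by the output of Algorithm 1 on $W$, with tolerances $t(c)=3(f(c)-y)/(8K)$.
4. Replace $y$ by $y+(U-y)/8$, and repeat from step 1.

*Remark 1* Each iteration multiplies the common denominator of the points by at most 3. For rational vertices, the linear programs therefore have polynomial bit length. Function values do not enter their constraints or objectives.

### 3.2 General convex constraints

Let $\xi$ denote a standard Gaussian vector in $\mathbb R^n$. The *Gaussian width* of a nonempty bounded set $X$ is $w(X)=\mathbb E\sup_{x\in X}\xi^Tx$; it is invariant under translation.

For $V\in L$ and $0<r\le D$, define the affine surrogate

$$p_V(x)=f(V)+\sum_{i=0}^n\lambda_i(x)\,\frac{f(V+t(A_i-V))-f(V)}t,\qquad t=\frac{r^2}{2(n+1)D^2}. \tag{7}$$

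It requires $n+2$ evaluations, all feasible.

**Algorithm 3** Choose a failure probability $0<\delta\le1/2$. Set $r=D$ and $Z=\{A_0\}$.

1. For each $V\in Z$, minimize $p_V$ over $L\cap B(V,r)$. Let $\mu$ be the least of these minima, attained at $\hat x$. If $4Kr^2\le\varepsilon$, return $\hat x$.
2. Define the cells $L_V=\{x\in L\cap B(V,r):p_V(x)\le\mu+4Kr^2\}$. For each nonempty cell:
   - a. Average $\max_{x\in L_V}\xi^T(x-V)$ over $s=\lceil2\ln(4J|Z|/\delta)\rceil$ independent draws of $\xi$. Let $\hat w_V$ be $r$ plus the positive part of this average, and set $\tau_V=r^2/(32\hat w_V)$.
   - b. Project $\lceil4\exp(r^2/\tau_V^2)\ln(2J/\delta)\rceil$ independent points $V+\tau_V\xi$ onto $L_V$.
3. Replace $Z$ by a maximal subset of all these projections with mutual distances greater than $r/4$. Halve $r$, and repeat from step 1.

### 3.3 Minimizing the search function without a triangulation

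Lemma 1 also applies to the original search function $s(x)=(p(x)-y_0)/e_S(x)$ of [4]. Suppose that, on the convex hull of $S$, the interpolant $p$ exceeds $y_0$ and $p(x)-K_p\|x\|^2$ is concave, with $K_p\ge0$. Let $s_k$ be the minimum of $s$ on $S^{(k)}$, where $k\ge2$.

Taking expectations in $s_ke_S(\bar V)\le p(\bar V)-y_0$, and using (2), gives

$$s_k\le\frac{k\,s(x)+K_p}{k-1}$$

for every $x$ in the hull. With $k=2$, a point with search function at most $2\min s+K_p$ is thus found by solving at most $|S|^2$ linear programs, in any dimension.

## 4 Convergence analysis

Each statement below specifies which of the following conditions it uses.

**Assumption 1** The function $f$ belongs to $\mathcal F(K,\infty)$.

**Assumption 2** The function $f$ belongs to $\mathcal F((1-\gamma)K,\infty)$ for some $0<\gamma\le1$.

**Assumption 3** The function $f$ is differentiable, is Lipschitz with constant $L_f$, and satisfies

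$$|f(x')-f(x)-\nabla f(x)^T(x'-x)|\le K\|x'-x\|^2\qquad\forall x,x'\in L. \tag{8}$$

The first lemma shows that a certificate must have small uncertainty wherever $f$ is nearly minimal.

**Lemma 2** *Suppose that Assumption 2 holds.*

*(a) If $Q$ is a certificate for $\mathcal F(K,\infty)$, then $\gamma Ke_Q\le\phi$ on $L$.*

*(b) Suppose that $f$ is Lipschitz with constant $L_f$, and that $Q$ is a certificate for $\mathcal F(K,G)$, where $G=L_f+(2+\Lambda)KD$ and $\Lambda>0$. Then for every $x\in L$ there is a random point $q\in Q$ such that*

$$\gamma K\,\mathbb E\|q-x\|^2+\Lambda KD\,\|\mathbb Eq-x\|\le\phi(x). \tag{9}$$

*Proof* Let $Q$ be a certificate for $\mathcal F(K,G)$. Fix $x\in L$ and a finite $G'$ with $0\le G'\le G-2KD$. Define

$$y=\min_{\|v\|\le G'}\ \max_{q\in Q}\ \big\{f(q)-v^T(q-x)-K\|q-x\|^2\big\}.$$

For a minimizing $v$, consider

$$h(u)=\min\big\{f(u),\ y+v^T(u-x)+K\|u-x\|^2\big\}.$$

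This function belongs to $\mathcal F(K,G)$, agrees with $f$ on $Q$, and satisfies $h(x)\le y$. Hence $y\ge f^*-\varepsilon$. By the minimax theorem, some random $q\in Q$ satisfies

$$\mathbb Ef(q)-K\,\mathbb E\|q-x\|^2-G'\|\mathbb Eq-x\|\ge f^*-\varepsilon .$$

By Assumption 2 and (2), $\mathbb Ef(q)\le f(\mathbb Eq)+(1-\gamma)K\,\mathbb E\|q-x\|^2$. Therefore,

$$\gamma K\,\mathbb E\|q-x\|^2+G'\|\mathbb Eq-x\|\le\phi(\mathbb Eq).$$

For (b), take $G'=L_f+\Lambda KD$ and use the Lipschitz bound on $f$. For (a), let $G'\to\infty$. Any limit of the distributions of $q$ has mean $x$ and satisfies $\gamma K\,\mathbb E\|q-x\|^2\le\phi(x)$. □

**Definition 3** For a polytope $L$, the *mesh number* $M$ is the least size of a set $S\subset L$ such that $43Ke_S\le\phi$ on $L$.

By Lemma 1(b), $M$ is finite. Every such set contains the vertices of $L$, so $|S^0|\le M$.

The next lemma extends a bound on the uncertainty from finitely many points to the whole domain.

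**Lemma 3** *Let $g\in\mathcal F(K,\infty)$ and $\alpha,\beta\ge0$, and let $R,S\subset L$ be finite. If $Ke_R\le\alpha g$ on $S$ and $Ke_S\le\beta g$ on $L$, then $Ke_R\le(\alpha+\beta+\alpha\beta)g$ on $L$.*

*Proof* Let $V$ be an optimal representation of $x$ in $S$. By Lemma 1(a) and (2),

$$Ke_R(x)\le\alpha\,\mathbb Eg(V)+Ke_S(x)\le\alpha g(x)+(1+\alpha)Ke_S(x).$$

The bound on $e_S$ completes the proof. □

**Lemma 4** *If $W$ has an adequate subset $A$, then Algorithm 1 terminates almost surely and returns an adequate subset of size at most $Cn|A|\ln(N+1)$. Its expected cost is polynomial in $n$ and $N$.*

*Proof* The set $H$ in step 2 is disjoint from $R$. It meets $A$, since otherwise (4) would give $e_A(c)\ge\ell(c)>t(c)$.

Suppose that $a\ge|A|$ and that $j$ doublings have occurred with this $a$. Some point of $A$ has had its weight doubled at least $j/a$ times, while each doubling multiplies the total weight by at most $1+1/(4a)$. Thus

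$$2^{j/a}\le N\exp(j/(4a)),$$

which gives $j\le3a\ln N$. It follows that $a<2|A|$ throughout. This proves the bound on the size, and shows that there are $O(|A|\ln(N+1))$ doublings in total.

Each $H$ is the intersection of $W$ with an open ball. Balls have VC dimension $n+1$, so by Sauer's lemma [18] there are at most $(N+1)^{n+1}$ such intersections. One that carries more than a fraction $1/(4a)$ of the weight is missed by $R$ with probability at most $\exp(-1)(N+1)^{-(n+1)}$.

With probability greater than $1/2$, therefore, $R$ meets all these heavy sets, and the pass ends in termination or a doubling. Each pass solves $O(N)$ linear programs, which proves the bound on the cost. □

These lemmas give the main result.

**Theorem 1** *Let $L$ be a polytope given by its vertices, and suppose that Assumption 1 holds. Then Algorithm 2 terminates almost surely and returns a certificate for $\mathcal F(K,\infty)$. It performs at most*

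$$CJ\big(n^2M\ln(2nM)\big)^3$$

*function evaluations, and its expected cost is at most $(nJM)^C$. Moreover, $M\le m(44K,\infty)$.*

*If Assumption 2 holds and $m=m(K,\infty)$, then $M\le m^{\lceil43/\gamma\rceil}$, so the expected cost is at most*

$$(nJ)^C\,m^{C/\gamma}. \tag{10}$$

*Proof* At the start of an iteration, write $g=f-y$ and $d=f^*-y$. We show by induction that

$$Ke_T(x)\le g(x)\qquad\forall x\in L. \tag{11}$$

Initially, (2), (5) and $e_T\le D^2/2$ give $g\ge KD^2-Ke_T\ge Ke_T$. Also, $d\le KD^2$.

Suppose that (11) holds. Then $g\ge d\ge0$, and Lemma 1(b) gives $Ke_W\le g/3$ on $L$. Applying (2) to an optimal representation of $x^*$ in $W$ yields

$$d\le U-y\le\tfrac43d. \tag{12}$$

The set $T'$ produced in step 3 satisfies $Ke_{T'}\le\frac38g$ on $W$. Lemma 3, with $\alpha=\frac38$ and $\beta=\frac13$, gives $Ke_{T'}\le\frac56g$ on $L$. By (12), the new level $y'$ satisfies

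$$f-y'\ge g-\tfrac16d\ge\tfrac56g,\qquad f^*-y'\le\tfrac78d .$$

Thus (11) is preserved. The algorithm stops once $d\le\frac34\varepsilon$. Since $(7/8)^6<1/2$, this takes at most $6J$ iterations.

We next verify the output. Let $h\in\mathcal F(K,\infty)$ agree with $f$ on the final $W$. For $x\in L$, take $\bar V\in T^{(3)}$ from Lemma 1(b). By (2) and (11),

$$h(x)\ge\mathbb Ef(\bar V)-\tfrac13Ke_T(x)\ge y+K\,\mathbb Ee_T(\bar V)-\tfrac13Ke_T(x)\ge y\ge U-\varepsilon. \tag{13}$$

Hence $W$ is a certificate.

It remains to bound the size of $T$. In an iteration that does not stop, (12) gives $\varepsilon<\frac43d$, and so $\phi\le\frac43g$. A set $S$ of size $M$ from Definition 3 therefore satisfies

$$Ke_S\le\tfrac4{129}g\le\tfrac1{32}g\quad\text{on }L.$$

For each point of $S$, choose an optimal representation in $W$ supported on at most $n+1$ points. Let $A\subset W$ be the union of these supports. Then $|A|\le(n+1)M$, and $Ke_A=Ke_W\le g/3$ on $S$. Lemma 3 now gives

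$$Ke_A\le\big(\tfrac13+\tfrac1{32}+\tfrac1{96}\big)g=\tfrac38g\quad\text{on }L.$$

Thus $A$ is adequate. By Lemma 4, $|T'|\le C_0P\ln(|T|^3+1)$, where $P=n^2M$ and $C_0$ is absolute.

Choose $C_1\ge2$ with $C_1\ge C_0(5\ln C_1+6)$. If $|T|\le C_1P\ln(2P)$, then

$$\ln(|T|^3+1)\le(5\ln C_1+6)\ln(2P),$$

so the same bound holds for $|T'|$. It holds initially because $|S^0|\le M$. Since $|W|\le|T|^3$, the bounds on evaluations and cost follow.

Finally, Lemma 2(a), applied with $44K$ in place of $K$ and $\gamma=43/44$, gives $M\le m(44K,\infty)$. Under Assumption 2, let $Q$ be a certificate of size $m$, and let $k=\lceil43/\gamma\rceil$. By Lemmas 1(b) and 2(a), $43Ke_{Q^{(k)}}\le\phi$. Hence $M\le m^k$. □

*Remark 2* The derivation of (13) uses (11) only at the points of $W$. Given $T$ and $y$, the output can therefore be verified by solving $|W|$ linear programs.

The comparison in (10) extends to algorithms that produce no certificate and are allowed to err.

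**Corollary 1** *Let $L$ be a polytope given by its vertices, and suppose that Assumption 2 holds. Consider any randomized algorithm which, for every objective in $\mathcal F(K,\infty)$, returns an evaluated $\varepsilon$-optimal point with probability at least $2/3$. If it performs $N$ evaluations on $f$ in expectation, then the expected cost of Algorithm 2 on $f$ is at most $J^C(2nN)^{C/\gamma}$.*

*Proof* Call a function $\psi(x)=K\|x\|^2+\ell(x)$, with $\ell$ affine, *low* if $\min_L\psi<f^*-\varepsilon$. For such a function, put $H_\psi=\{x\in L:\psi(x)<f(x)\}$.

A run on $f$ that avoids $H_\psi$ is also a run on $\min\{f,\psi\}\in\mathcal F(K,\infty)$, and on that objective its output is wrong. The run on $f$ therefore meets $H_\psi$ with probability at least $2/3$. Consequently, the expected counting measure of the evaluated points, divided by $N$, gives every $H_\psi$ mass at least $2/(3N)$.

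The sets $H_\psi$ are preimages of half-spaces under $x\mapsto(x,f(x)-K\|x\|^2)$, so they have VC dimension at most $n+2$. The net theorem [6] states that, for a class of VC dimension $\nu$, some set of $O(\nu\eta^{-1}\ln(2/\eta))$ points meets every member of probability at least $\eta$. Hence a set $Q$ of $O(nN\ln(2N))$ points meets every $H_\psi$. Add $x^*$ to $Q$.

Suppose that $h\in\mathcal F(K,\infty)$ agrees with $f$ on $Q$ and has $\min h<f^*-\varepsilon$. By continuity, $h<f^*-\varepsilon$ at a point in the relative interior of $L$. A supporting affine function of $h(x)-K\|x\|^2$ at that point gives a low $\psi\ge h$. Then $Q$ misses $H_\psi$, a contradiction.

Thus $m(K,\infty)\le CnN\ln(2N)$, and (10) applies. □

We now turn to general convex constraints. A curved boundary is not contained in the convex hull of finitely many feasible points, so a certificate must also use a Lipschitz constant. For $0<\Lambda\le\infty$, define

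$$m_\Lambda=m\big(K,\ L_f+(2+\Lambda)KD\big),\qquad \Theta=\frac{\ln(2m_\Lambda)}\gamma+\frac n{\Lambda^2}.$$

**Lemma 5** *Suppose that Assumptions 2 and 3 hold and $m_\Lambda<\infty$. For $0<r\le D$, let $X_r=\{x\in L:\phi(x)\le12Kr^2\}$. Every nonempty intersection of $X_r$ with a ball of radius $r$ has Gaussian width at most $Cr\sqrt\Theta$. Moreover, $X_r$ contains at most $\exp(C\Theta)$ points with mutual distances greater than $r/4$.*

*Proof* Let $Q$ be a certificate of size $m_\Lambda$, and put $R=r\sqrt{12/\gamma}\ge r$. By Lemma 2, each $x\in X_r$ has a random $q\in Q$ with

$$\mathbb E\|q-x\|^2\le R^2,\qquad\|\mathbb Eq-x\|\le12r/\Lambda .$$

Fix $V\in\mathbb R^n$. Let $u_q$ be the unit vector along $q-V$, with $u_q=0$ if $q=V$. If $x\in X_r\cap B(V,R)$, then $\mathbb E\|q-V\|\le2R$. For every fixed $\xi$, it follows that

$$\xi^T(x-V)\le2R\max_{q\in Q}|\xi^Tu_q|+\frac{12r}\Lambda\|\xi\| .$$

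Taking the supremum over $x$, and then the expectation over $\xi$, gives

$$w\big(X_r\cap B(V,R)\big)\le2R\sqrt{2\ln(2m_\Lambda)}+\frac{12r\sqrt n}\Lambda\le Cr\sqrt\Theta .$$

This proves the first assertion.

Sudakov's inequality [18] states that a set $X$ containing $P$ points with mutual distances at least $\rho$ satisfies $\rho\sqrt{\ln P}\le Cw(X)$. Each set $X_r\cap B(q,R)$ thus contains at most $\exp(C\Theta)$ points at the stated separation. These $m_\Lambda$ sets, with $q\in Q$, cover $X_r$. □

The first step of the next proof is the standard error bound for constrained least squares; see [10].

**Lemma 6** *Let $X\subset B(V,r)$ be compact and convex, let $x\in X$, and let $\tau>0$ satisfy $\tau w(X)\le r^2/32$. Then the projection of $V+\tau\xi$ onto $X$ lies within $r/4$ of $x$ with probability at least $\frac14\exp(-r^2/\tau^2)$.*

*Proof* The projection $x'$ of $x+\tau\xi$ onto $X$ satisfies $\|x'-x\|^2\le\tau\xi^T(x'-x)$. Hence $\mathbb E\|x'-x\|^2\le r^2/32$.

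Let $E$ be the set of points whose projections lie within $r/4$ of $x$, and let $P_u$ be the law of $u+\tau\xi$. Markov's inequality gives $P_x(E)\ge1/2$. By the Cauchy–Schwarz inequality,

$$P_x(E)^2\le P_V(E)\int\Big(\frac{dP_x}{dP_V}\Big)^2dP_V=P_V(E)\exp\big(\|x-V\|^2/\tau^2\big).$$

Since $\|x-V\|\le r$, the lemma follows. □

**Theorem 2** *Let $L$ be compact and convex with nonempty interior, and suppose that Assumption 3 holds. With probability at least $1-\delta$, all of the following hold for Algorithm 3.*

*(a) It returns a point $\hat x\in L$ with $f(\hat x)\le f^*+\varepsilon$.*

*(b) It performs at most $(n+2)Jm'$ evaluations, where $m'$ is the least size of a certificate for the class of differentiable functions satisfying (8) with $3073K$ in place of $K$.*

*(c) If Assumption 2 also holds, then, for every $0<\Lambda\le\infty$, its cost is at most*

$$\big(nJ\ln(2/\delta)\big)^C\,(2m_\Lambda)^{C/\gamma}\exp(Cn/\Lambda^2). \tag{14}$$

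*The last factor in (14) is bounded by a constant when $\Lambda\ge\sqrt n$.*

*Proof* There are at most $J$ iterations. By (8), each difference quotient in (7) differs from $\nabla f(V)^T(A_i-V)$ by at most $KtD^2$. Since $\sum_i\lambda_i(x)(A_i-V)=x-V$, (6) and (8) give

$$|p_V(x)-f(x)|\le2Kr^2\qquad\forall x\in L\cap B(V,r). \tag{15}$$

Call an iteration *covered* if $x^*\in B(V^*,r)$ for some $V^*\in Z$. The first iteration is covered. In a covered iteration, (15) gives

$$|\mu-f^*|\le2Kr^2,\qquad f(\hat x)\le f^*+4Kr^2 .$$

This proves (a) if the last iteration is covered.

Consider a covered iteration that does not stop, so that $\varepsilon<4Kr^2$. Then $p_{V^*}(x^*)\le\mu+4Kr^2$, and hence $x^*\in L_{V^*}$. Every point of every cell satisfies

$$f(x)\le\mu+6Kr^2\le f^*+8Kr^2. \tag{16}$$

All cells therefore lie in the set $X_r$ of Lemma 5.

The quantity averaged in step 2a is an $r$-Lipschitz function of $\xi$ with mean $w(L_V)$. By Gaussian concentration, its average deviates from this mean by more than $r$ with probability at most $2\exp(-s/2)$. Except with probability $\delta/(2J)$, all nonempty cells thus satisfy

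$$w(L_V)\le\hat w_V\le w(L_V)+2r. \tag{17}$$

Given (17), Lemma 6 applies to $L_{V^*}$ and $x^*$. Except with probability $\delta/(2J)$, some projection in step 2b lies within $r/4$ of $x^*$. By maximality, a point of the new $Z$ then lies within $r/2$ of $x^*$, so the next iteration is covered.

With probability at least $1-\delta$, therefore, every iteration is covered and (17) always holds. We work on this event.

For (b), let $V$ be a point selected in step 3 at radius $r$. Define

$$h(x)=f(x)-12Kr^2\big(1-64\|x-V\|^2/r^2\big)_+^2 .$$

The subtracted term has a gradient with Lipschitz constant $6144K$, so $h$ satisfies (8) with constant $3073K$. By (16), $h(V)\le f^*-4Kr^2<f^*-\varepsilon$. Every certificate for this class must therefore meet the open ball of radius $r/8$ about $V$. These balls are disjoint, so $|Z|\le m'$. Each point of $Z$ uses $n+2$ evaluations, which proves (b).

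For (c), Lemma 5 gives $|Z|\le\exp(C\Theta)$. Together with (17), it also gives

$$r^2/\tau_V^2=1024\,\hat w_V^2/r^2\le C\Theta .$$

Each iteration thus solves at most $\exp(C\Theta)\ln(2J/\delta)$ subproblems. The remaining work, including the greedy selection in step 3 and the initialization, is polynomial in this number and in $n$. This proves (14). □

## 5 Results

In this section, the bounds are examined on explicit families of problems.

### 5.1 Sparse minimizers on a simplex

The following example has a polynomial mesh number even at high accuracy. Let $L$ be the standard simplex in $\mathbb R^n$, with $D^2=2$, and let Assumption 1 hold. Suppose that $f(x)-f^*\ge\sigma\|x-x^*\|^2$ on $L$ for some $\sigma>0$, and that every nonzero coordinate of $x^*$ is at least $a$. No restriction is placed on the number of local minima.

Every $x\in L$ lies in $x^*+t(L-x^*)$ for $t=\min\{1,\|x-x^*\|/a\}$. Let $S$ consist of the vertices of the simplices $x^*+2^{-j}(L-x^*)$, for $0\le j\le J$. Using the largest such $j$ with $2^{-j}\ge t$ gives

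$$e_S(x)\le\max\{4t^2,4^{-J}\}.$$

Hence $Ke_S\le\kappa\phi$, where $\kappa=\max\{1,4K/(\sigma a^2)\}$. By Lemma 1(b),

$$M\le\big(n(J+1)\big)^{\lceil43\kappa\rceil}.$$

For fixed $\kappa$, Algorithm 2 thus finds and certifies an $\varepsilon$-optimal point at an expected cost polynomial in $n$ and $J$. It does not need to know $\sigma$ or $a$.

### 5.2 Role of the slack $\gamma$

The exponent in (10) cannot be improved by more than a constant factor, even if only evaluations are counted and no certificate is required.

**Theorem 3** *Let $0<\gamma\le1/10$ and $k=\lfloor1/(10\gamma)\rfloor$. For every sufficiently large integer $b$, there are a polytope in dimension $n=kb$ and a family of objectives satisfying Assumption 2, with $KD^2/\varepsilon\le7k$ and $m(K,\infty)\le\bar m=\exp(2b)$, for which the following holds. Any randomized algorithm that uses at most $N$ evaluations, and returns an $\varepsilon$-optimal point with probability at least $1/2$ on each objective, satisfies*

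$$N+1\ge\tfrac12\exp(n/10)\ge\tfrac12\,\bar m^{1/(400\gamma)} .$$

*Proof* Write $x=(x_1,\dots,x_k)$ with $x_j\in\mathbb R^b$. Choose a $0.4$-net of the unit sphere of $\mathbb R^b$ with at most $6^b$ points. Its convex hull contains the ball of radius $0.92$.

Put $R=1.1k$. The vertices of $L$ are the vectors with one block equal to $R$ times a net point and all other blocks zero. Then $L$ contains $\{x:\sum_j\|x_j\|\le k\}$. It therefore contains both $B(0,\sqrt k)$ and the product $\Pi$ of the $k$ unit balls.

Take $K=1$, $D=2R$, $\varepsilon=0.7k$ and $\theta=1-\gamma$. For each $z$ whose blocks are unit vectors, define

$$f_0(x)=\theta\big(\operatorname{dist}(x,\Pi)^2+0.8k\big),\qquad f_z(x)=\min\big\{f_0(x),\ \theta\|x-z\|^2\big\}.$$

The function $f_z(x)-\theta\|x\|^2$ is an infimum of affine functions, so Assumption 2 holds. The minimum of $f_z$ is $f_z(z)=0$.

We first show that the vertices, the origin and $z$ form a certificate. We have $f_z(0)=0.8\theta k$, and $f_z\ge\theta(R^2-2R+0.8k)$ at every vertex.

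For $x\in L$, let $s\in[0,1]$ be the least number with $x\in sL$. Then $\|x\|^2\ge s^2k$. The point $x$ has a representation with mass $s$ on the vertices and mass $1-s$ at the origin, whose variance is $sR^2-\|x\|^2$. By (2), any $h\in\mathcal F(1,\infty)$ agreeing with $f_z$ at these points satisfies

$$h(x)\ge0.8\theta k-s(2R+\gamma R^2)+s^2k\ge k\,(0.72-2.321s+s^2)\ge-0.63k>-\varepsilon .$$

Thus $m(K,\infty)\le k6^b+2\le\exp(2b)$ for large $b$.

Now choose the blocks of $z$ independently and uniformly. Fix $x$, and let $x'$ be its projection onto $\Pi$. Since

$$\|x-z\|^2\ge\|x-x'\|^2+\|x'-z\|^2,$$

the inequality $f_z(x)<f_0(x)$ requires $\|x'-z\|^2<0.8k$. As $\|z\|^2=k$, this forces $x'\ne0$ and $z^Tx'/\|x'\|>\sqrt{0.2k}$.

For every $u$, the standard bound for the sphere gives $\mathbb E\exp(u^Tz)\le\exp(\|u\|^2/(2b))$. Consequently,

$$\mathbb P\{f_z(x)\ne f_0(x)\}\le\exp(-n/10).$$

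Fix the random choices of the algorithm, and run it on $f_0$. Except with probability $(N+1)\exp(-n/10)$ over $z$, the functions $f_z$ and $f_0$ agree at all evaluated points and at the output. The run on $f_z$ is then identical, and its output has value at least $0.72k>\varepsilon$.

Averaging over the random choices proves the first inequality. The second follows from $k\ge1/(20\gamma)$. □

### 5.3 Role of the constraints

Suppose that an algorithm learns about $L$ only by minimizing convex functions over intersections of $L$ with convex sets of its choice. Each such call returns a minimizer or reports that the intersection is empty. An attempted evaluation of $f$ also counts as a call, and reveals whether the point is feasible.

The next theorem uses the classical device of a hidden vertex; see [8]. Part (a) shows that the last factor in (14) is needed. Part (b) shows that a one-sided curvature bound is insufficient when the vertices are not given.

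**Theorem 4** *For $n\ge4$, there are families of problems as follows. In each case, the stated bound holds for every randomized algorithm that makes at most $N$ calls and returns a feasible $\varepsilon$-optimal point with probability at least $1/2$ on each problem.*

*(a) For each finite $\Lambda\ge1$, one family satisfies Assumptions 2 and 3, with $\gamma=1$, $KD^2/\varepsilon=8$ and $m_\Lambda\le2$, and requires $N+1\ge\frac12\exp(n/(512\Lambda^2))$.*

*(b) Another family consists of concave objectives on polytopes, with $KD^2=\varepsilon$ and $m(K,\infty)\le2n+1$, and requires $N+1\ge\frac12\exp(n/8)$.*

*Proof* In both cases, $L$ is the convex hull of a fixed body $L_0$ and a random point $z$. Take $D=2$ and $\varepsilon=1/2$.

For (a), let $L_0=B(0,\rho)$ with $\rho=1/(16\Lambda)$, and let $z$ be uniform on the unit sphere. Take $f(x)=-\|x\|^2$, $K=1$ and $L_f=2$. The Lipschitz constant defining $m_\Lambda$ is $G=6+2\Lambda\le8\Lambda$.

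If $h\in\mathcal F(1,G)$ agrees with $f$ at $0$ and $z$, then (2) gives $h(tz)\ge-t-t(1-t)\ge-1$ for $0\le t\le1$. Every point of $L$ is within $\rho$ of this segment, so $h\ge-3/2$. Hence $\{0,z\}$ is a certificate.

For (b), let $L_0$ be the unit $\ell_1$ ball, and let $z=2\sigma/n$ for a uniform sign vector $\sigma$. Take $f(x)=\min\{0,1-\sigma^Tx\}$ and $K=1/8$. By (2), the $2n$ vertices of $L_0$ together with $z$ form a certificate.

In both cases, the restriction of $f$ to $L_0$ does not depend on $z$, and no point of $L_0$ is $\varepsilon$-optimal. For each fixed $u\ne0$,

$$\mathbb P\Big\{u^Tz\ge\max_{x\in L_0}u^Tx\Big\}\le\eta, \tag{18}$$

where $\eta=\exp(-n\rho^2/2)$ in (a), by the spherical cap bound, and $\eta=\exp(-n/8)$ in (b), by Hoeffding's inequality.

Run the algorithm on $L_0$, and treat its output as one more feasibility test. For each call, consider the points of the chosen convex set that improve on the answer, or all its points if the answer is "empty". These form a convex set disjoint from $L_0$. If nonempty, it lies in a half-space

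$$\{x:u^Tx\ge\max_{x'\in L_0}u^Tx'\},\qquad u\ne0.$$

Unless the event in (18) occurs, $L$ meets this half-space only inside $L_0$. The answer is then also valid for $L$, and the oracle may return it.

Except with probability $(N+1)\eta$, the two runs therefore coincide, and the output is either infeasible or in $L_0$. Hence $(N+1)\eta\ge1/2$. □

## 6 Conclusions

In this paper, the cost of derivative-free global optimization was bounded in terms of the smallest proof of optimality, with an exponent that does not depend on the dimension. Three algorithms were used:

- Algorithm 1 thins a set of points while controlling its Delaunay uncertainty, using only linear programs.
- Algorithm 2 solves and certifies problems on vertex-given polytopes. If the curvature bound has relative slack $\gamma$, its expected cost is $m^{O(1/\gamma)}$ up to polynomial factors, and this order of the exponent is optimal.
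- Algorithm 3 treats general convex constraints under a two-sided curvature bound. Its guarantee is probabilistic, and its cost bound is polynomial when the benchmark Lipschitz constant has a margin of order $\sqrt nKD$.

These are complexity results. The absolute constants in the exponents are large, and no claim is made about practical speed. When every certificate is exponentially large, the bounds are exponential as well.

Two questions remain open. The first is whether the cubic dependence on $M$ in Theorem 1 can be made nearly linear. The second is whether the simple midpoint search of Sect. 3.3, without thinning, admits a comparable guarantee.

## References

1. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **74**(1), 97–114 (2008)
2. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977 (2021)
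3. Barman, S.: Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015)
4. Beyhaghi, P., Bewley, T.R.: Delaunay-based derivative-free optimization via global surrogates, part II: convex constraints. *J. Glob. Optim.* **66** (2016)
5. Beyhaghi, P., Cavaglieri, D., Bewley, T.: Delaunay-based derivative-free optimization via global surrogates, part I: linear constraints. *J. Glob. Optim.* **66** (2016)
6. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36**(4), 929–965 (1989)
7. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Glob. Optim.* **24**, 163–185 (2002)
8. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **48**, 63–105 (2001)
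9. Chang, T.H.: Computing the Delaunay graph in high dimensions. arXiv:2611.39160 (2026)
10. Chatterjee, S.: A new perspective on least squares under convex constraint. *Ann. Stat.* **42**(6), 2340–2381 (2014)
11. Clarkson, K.L.: Algorithms for polytope covering and approximation. In: *Workshop on Algorithms and Data Structures*, pp. 246–252. Springer (1993)
12. Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* **16**(2), 334–350 (1991)
13. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: *Advances in Neural Information Processing Systems* 24 (2011)
14. Pagès, G., Wilbertz, B.: Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM J. Numer. Anal.* **50**(2), 747–780 (2012)
15. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–1981)
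16. Rajan, V.T.: Optimality of the Delaunay triangulation in $\mathbb R^d$. *Discrete Comput. Geom.* **12**, 189–202 (1994)
17. Tinarrage, R.: Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854 (2026)
18. Vershynin, R.: *High-Dimensional Probability*. Cambridge University Press, Cambridge (2018)
19. Wycoff, N., Smith, J.W., Booth, A.S., Gramacy, R.B.: Voronoi candidates for Bayesian optimization. arXiv:2402.04922 (2024)
20. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
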